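# Monotonic versus Non-Monotonic Lyapunov Functions in Economic MPC and a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether economic MPC gains anything from letting its Lyapunov function decrease only over $m$ steps, once the guaranteed convergence rate is held fixed. We consider smooth nonlinear systems without redundant inputs, a smooth control Lyapunov function with positive definite Hessian, and an interior set-point that is not a critical point of the smooth steady-state cost. Near the set-point, the gain stays bounded, uniformly in $m$, as convergence is slowed, while the total saving tends to infinity. A monotonic scheme with horizon one is optimal up to a bounded error. Conversely, among squared norms, only the quadratic ones have this property for all such linear systems with convex quadratic costs. If any other squared norm is summed over two zones, there is a system on which the $m$-step constraint loses, in the slow limit, a fraction of the saving of exact order $1/m$. The assumptions of the local result are verified for a two-zone HVAC model.

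## I. Introduction

In Heating, Ventilation and Air Conditioning (HVAC) systems, the set-point is chosen for comfort, and cheaper steady states usually lie next to it. A controller that minimizes energy must therefore be forced to converge. In economic model predictive control (MPC), this is commonly done by requiring a Lyapunov function to decrease at each step [2]–[4].

Wang and Hu [1] relax the requirement to a decrease over $m$ steps. Their simulated building uses 240.3, 219.1 and 194.2 kWh for $m=1,4,8$. However, raising $m$ has two effects. It lets the Lyapunov function oscillate, and it slows the enforced convergence, since their bound shrinks by at most a fixed factor in $m$ steps. Their average performance theorem cannot separate the two, because all trajectories converging to the set-point have the same average cost. It is thus natural to ask how much can be saved by non-monotonicity itself.

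Non-monotonic Lyapunov functions have mainly been developed as stability certificates [5]–[8]. Transient optimality of economic MPC has been established under strict dissipativity, for steady states [9] and recently for periodic orbits [10]. Dissipativity fails at a set-point with cheaper neighbors. The closest performance results are those of multiobjective MPC [11], where one objective is strictly dissipative and estimates are derived for the others. To our knowledge, the best costs attainable with and without monotonicity at the same rate have not been compared.

This work makes that comparison. For smooth data near a non-critical set-point, we determine the optimal saving up to a bounded error, and it does not depend on $m$. The reason is that a linear system can be steered to any steady state on a level set of a quadratic control Lyapunov function without leaving that level set. We then show that the bounded gap characterizes quadratic functions among squared norms, and that it can fail at critical set-points.

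Section II states the problem. Section III constructs a monotonic scheme, whose stability and performance are treated in Sections IV and V. Section VI contains the converse results, Section VII the HVAC application, and Section VIII the conclusions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^TPx$, and smooth means $C^\infty$. A norm is called Euclidean if its square is a quadratic form. The letter $C$ denotes constants that may change from line to line. They never depend on $m$, the rate, the time horizon or the initial state.

## II. Preliminaries and problem statement

The system is
$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in X\subseteq\mathbb R^n,\quad u(t)\in U\subseteq\mathbb R^{n_u},$$
with economic cost $l_e$. Coordinates are shifted so that the set-point is $(0,0)$, with $f(0,0)=0$ and $l_e(0,0)=0$. The *saving* of a trajectory is $-\sum_t l_e(x(t),u(t))$.

Let $V:X\to\mathbb R$ be positive definite and let $\theta\in(0,1)$. A trajectory from $x_0$ is *$m$-admissible* if, for all $t\ge0$,
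$$V(x(t))\le\theta^{2t}V(x_0),\qquad V(x(t+m))\le\theta^{2m}V(x(t)).\tag{1}$$
The second inequality is the design goal of [1], with decrease $(1-\theta^{2m})V$. It is omitted when $m=\infty$. The first gives every $m$ the same convergence guarantee. Let $S_m(x_0,\theta)$ be the supremum of the savings of $m$-admissible trajectories. Then
$$S_1\le S_m\le S_\infty ,$$
and $S_\infty-S_1$ is the most that any controller can gain by giving up monotonicity.

The online constraints of [1] involve a function $V^\delta(x,\mathbf u)$ of the state and the planned inputs. Its value can be altered through inputs that are never applied, so its monotonicity is not a property of the trajectory. We therefore use a function of the state, such as the terminal cost of [1] or $\min_{\mathbf u}V^\delta(x,\mathbf u)$.

Let $(A,B)$ be the linearization of $f$ at the origin. Sections III–V use three assumptions.

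**A1.** The origin is interior to $X\times U$. The functions $f,l_e,V$ are smooth near it, $P:=\frac12\nabla^2V(0)\succ0$, and $V(x)\to0$ only if $x\to0$. For some $c\in(0,1)$,
$$\min_u\|Ax+Bu\|_P\le c\|x\|_P\quad\text{for all }x.$$

**A2.** $B$ has full column rank, and $V(x)+V(f(x,u))\to0$ with $u\in U$ implies $u\to0$.

**A3.** The derivative of $l_e$ at the origin does not vanish on $\{(x,u):x=Ax+Bu\}$.

A2 excludes redundant inputs. A3 says that the set-point is not a critical point of the steady-state cost. After a linear change of coordinates, we take $P=I$.

Fix $\theta_0\in(c,1)$. The results hold on a set $\{V\le\bar r^2\}$ in either of two cases.

* **Local case:** $\bar r>0$ is sufficiently small, depending on the data and $\theta_0$. No convexity is assumed.
* **Convex case:** the system is linear and unconstrained, $V$ is quadratic, and $l_e$ is smooth and convex. Then $\bar r$ may be any radius such that no steady state with $V(x)\le\bar r^2$ minimizes $l_e$ over all steady states.

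Constants may depend on $\theta_0$ and $\bar r$. The best steady-state saving within level $r$ is denoted by
$$g(r):=\max\{-l_e(x,u):\ x=f(x,u),\ V(x)\le r^2,\ u\in U\}.$$

## III. Economic MPC with a monotonic Lyapunov function

A monotonic controller can never recover a drop in $V$. To compete with a non-monotonic one, it must approach the best steady state of the current level set without entering the interior. This section shows how.

### A. A contraction of the level set

Let $\Pi$ be the orthogonal projector onto the range of $B$, and let $F=(I-\Pi)A$. By A1, $\|F\|\le c$. If $p$ is a unit vector with $p\in Ap+\operatorname{range}B$, then $(I-\Pi)p=Fp$, so $\Pi p\ne0$. For $\|y\|\le1$ and $\theta\in[\theta_0,1]$, define
$$\Phi_p(y,\theta)=Fy+\frac{\Pi p}{\|\Pi p\|}\sqrt{\theta^2-\|Fy\|^2}.$$

**Lemma 1.** *(i) $\Phi_p(y,\theta)$ is the unique maximizer of $p^Tz$ over $z\in Ay+\operatorname{range}B$ with $\|z\|\le\theta$, and its norm is $\theta$.*

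*(ii) For all unit vectors $y,y'$,*
$$\|\Phi_p(y,1)-\Phi_p(y',1)\|\le c\,\|y-y'\|.$$

**Proof of Lemma 1:** (i) The feasible points are $Fy+w$ with $w\in\operatorname{range}B$ and $\|w\|^2\le\theta^2-\|Fy\|^2$. Apply the Cauchy–Schwarz inequality to $p^Tw=(\Pi p)^Tw$.

(ii) Let $D=(c^2I-F^TF)^{1/2}$. On the unit sphere, $1-\|Fy\|^2=1-c^2+\|Dy\|^2$. The function $w\mapsto(1-c^2+\|w\|^2)^{1/2}$ is 1-Lipschitz, and $\Pi p$ is orthogonal to the range of $F$. Hence
$$\|\Phi_p(y,1)-\Phi_p(y',1)\|^2\le\|F(y-y')\|^2+\|D(y-y')\|^2=c^2\|y-y'\|^2.\qquad\Box$$

Since $\Phi_p(p,1)=p$, the linear system can be driven to $p$ at rate $c$ while $V$ stays constant. Completing a contraction by its defect operator is a classical device. It also underlies the monotonicity of the purified distance in [12].

### B. The optimal steady states

The next lemma combines the rotated cost of [13] with Polyak's observation that smooth problems become convex on small balls [14].

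**Lemma 2.** *There are $x_r,u_r,\lambda_r$, smooth in $r\in[0,\bar r]$, with the properties below.*

*(i) $(x_r,u_r)$ is a steady state with $V(x_r)=r^2$ and $-l_e(x_r,u_r)=g(r)$. Moreover, $g'>0$ on $[0,\bar r]$.*

*(ii) If $r>0$, $u\in U$, $V(x)\le r^2$ and $V(f(x,u))\le r^2$, then $\|(x,u)\|\le Cr$ and*
$$-l_e(x,u)\le g(r)+\lambda_r^T\big(x-f(x,u)\big).\tag{2}$$

**Proof of Lemma 2:** Consider the local case. Since $I-F$ is invertible, $[\,I-A\ \ {-B}\,]$ has full row rank. The steady states near the origin therefore form a manifold of dimension $n_u$. As $B$ is injective, $V$ has a nondegenerate minimum on this manifold. The Morse lemma gives coordinates $s$ on it in which $V=\|s\|^2$.

Let $h(s)$ be the cost in these coordinates. By A3, $\nabla h(0)\neq0$. The implicit function theorem gives a smooth solution $s(r)$, with $s(0)=0$, of
$$s+r\,\nabla h(s)/\|\nabla h(s)\|=0.\tag{3}$$
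Let $(x_r,u_r)$ be the corresponding steady state and $\mu_r=\|\nabla h(s(r))\|$. Then $V(x_r)=r^2$ and $\frac{d}{dr}h(s(r))=-\mu_r<0$.

For $r>0$, put
$$H_r(x,u)=l_e(x,u)+\frac{\mu_r}{4r}\big[V(x)+V(f(x,u))\big].$$
On the manifold, $H_r=h(s)+\mu_r\|s\|^2/(2r)$, which is stationary at $s(r)$ by (3). Hence there is a unique $\lambda_r$ for which
$$L_r(x,u)=H_r(x,u)+\lambda_r^T(x-f(x,u))$$
is stationary at $(x_r,u_r)$. Since $\nabla V(x_r)/r$ extends smoothly to $r=0$, so does $\lambda_r$.

The quadratic part of $V(x)+V(f(x,u))$ is $\|x\|^2+\|Ax+Bu\|^2$, which is positive definite. This function is therefore strongly convex on a fixed ball about the origin. Since $\mu_r/r\to\infty$, the function $L_r$ is convex on that ball for small $r$. By A1 and A2, the ball contains all pairs in (ii) when $r$ is small. Strong convexity gives $\|(x,u)\|\le Cr$, and
$$l_e(x,u)+\frac{\mu_rr}{2}+\lambda_r^T(x-f(x,u))\ge L_r(x,u)\ge L_r(x_r,u_r)=l_e(x_r,u_r)+\frac{\mu_rr}{2}.$$
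Applied to steady states, this shows that $g(r)=-l_e(x_r,u_r)$. It then gives (2).

In the convex case, the coordinates $s$ can be chosen linear. Then $h$ is convex and $\nabla h\ne0$ for $\|s\|\le\bar r$. The solutions of (3) are the minimizers of $h$ over $\|s\|\le r$. These form a nonempty convex subset of a sphere, hence a single point. The Jacobian of (3) in $s$ is the identity plus a product of two positive semi-definite matrices, so it is invertible. Thus $s(r)$ is smooth on all of $[0,\bar r]$. The remaining steps hold globally, since $L_r$ is convex everywhere. $\Box$

### C. The proposed scheme

A *schedule* is a sequence with $0<r_0\le\bar r$ and $\theta_0r_t\le r_{t+1}\le r_t$. Constants will not depend on the schedule. The online problem has horizon one:
$$\mathbb P(x,r):\qquad\max_{u\in U}\ \nabla V(x_r)^Tf(x,u)\quad\text{s.t.}\quad f(x,u)\in X,\quad V(f(x,u))\le r^2 .$$
The economic cost enters only through the curve $r\mapsto x_r$, which can be computed offline.

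> **Algorithm 1.** Economic MPC along the level sets
>
> 1. Choose a schedule with $V(x(0))\le r_0^2$, and set $t=0$.
> 2. Measure $x(t)$, solve $\mathbb P(x(t),r_{t+1})$ and apply its solution.
> 3. Increase $t$ by one and return to Step 2.

## IV. Recursive feasibility and stability

We first transfer Lemma 1 to the nonlinear system.

**Lemma 3.** *Let $0<r\le\bar r$, $\theta\in[\theta_0,1]$ and $V(x)\le r^2$.*

*(i) $\mathbb P(x,\theta r)$ has a unique solution $u$, and $x^+=f(x,u)$ satisfies $V(x^+)=\theta^2r^2$.*

*(ii) If $V(x)=r^2$, then*
$$\|x^+-x_{\theta r}\|\le\theta_0\|x-x_r\|+C(1-\theta)r,$$
$$\|u-u_r\|\le C\|x-x_r\|+C(1-\theta)r .$$

**Proof of Lemma 3:** We treat the local case first.

(i) Substitute $x=ry$ and $u=rv$. By Lemma 2(ii), all feasible $v$ lie in a fixed ball. On this ball the constraints $X$ and $U$ are inactive for small $r$. The functions
$$V(ry)/r^2,\qquad f(ry,rv)/r,\qquad \nabla V(x_{\theta r})/(2\theta r)$$
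extend smoothly to $r=0$. Their values there are $\|y\|^2$, $Ay+Bv$ and $p:=\lim_{r\to0}x_r/r$, a unit steady state of the linearization.

The scaled problem at $r=0$ is thus the one in Lemma 1(i). It maximizes a nonconstant affine function of $v$ over an ellipsoid with nonempty interior. At its maximizer, the constraint has a nonzero gradient and a positive multiplier, and the Lagrangian has a definite Hessian. The Lagrange equations therefore have an invertible Jacobian. The implicit function theorem gives a smooth solution $v(y,\theta,r)$, with active constraint, near the compact set $\{\|y\|\le1\}\times[\theta_0,1]\times\{0\}$.

This solution is feasible, so maximizers exist by compactness. Consider any sequence of maximizers with $r\to0$ and $(y,\theta)$ convergent. Its limit points are feasible for the limit problem and at least as good as $v(y,\theta,0)$, so they equal that point. Near it, the objective and the constraint have nonzero gradients. The maximizers therefore eventually satisfy the Lagrange equations with nearby multipliers. By local uniqueness, $v(y,\theta,r)$ is the only maximizer for all small $r$.

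(ii) Let $\Psi(y,\theta,r)=x^+/r$. This map is smooth, and $\Psi(y,1,0)=\Phi_p(y,1)$. The surface $\Sigma_r=\{y:V(ry)=r^2\}$ is the image of the unit sphere under a radial map $\sigma_r$, which is jointly smooth in $r$ and its argument, with $\sigma_0=\mathrm{id}$. Both
$$\sigma_r-\mathrm{id}\qquad\text{and}\qquad\Psi(\sigma_r(\cdot),1,r)-\Phi_p(\cdot,1)$$
have Lipschitz constant $O(r)$ on the sphere. By Lemma 1(ii), $\Psi(\cdot,1,r)$ has Lipschitz constant at most $c+O(r)\le\theta_0$ on $\Sigma_r$.

For small $r$ the set $\{V\le r^2\}$ is convex, so $x_r$ maximizes $\nabla V(x_r)^Tz$ over it. Hence $u_r$ solves $\mathbb P(x_r,r)$, and $x_r/r$ is a fixed point of $\Psi(\cdot,1,r)$. Both estimates follow, because $\Psi$ and $v$ are uniformly Lipschitz in $(y,\theta)$ and $\|x_r-x_{\theta r}\|\le C(1-\theta)r$.

In the convex case, Lemma 1(i) gives $\Psi=\Phi_p(y,\theta)$ exactly, with $p=x_{\theta r}/(\theta r)$. This is smooth for all $r\in[0,\bar r]$, and at $\theta=1$ it is $c$-Lipschitz on the sphere. The preceding paragraph then applies without shrinking $\bar r$. $\Box$

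**Theorem 1.** *Suppose A1–A3 hold, in the local or the convex case. For every schedule, Algorithm 1 has these properties.*

*(i) It is feasible at all times, and $V(x(t))=r_t^2$ for $t\ge1$.*

*(ii) $\sum_{t\ge0}\big(\|x(t)-x_{r_t}\|+\|u(t)-u_{r_t}\|\big)\le Cr_0$.*

*(iii) For $r_t=\theta^t\sqrt{V(x(0))}$ with $\theta\in[\theta_0,1)$, it is a static state feedback. The closed loop is 1-admissible and exponentially stable.*

**Proof of Theorem 1:** (i) Apply Lemma 3(i) inductively.

(ii) Let $d_t=\|x(t)-x_{r_t}\|$. By Lemma 2, $d_0$, $d_1$ and $\|u(0)-u_{r_0}\|$ are at most $Cr_0$. For $t\ge1$, Lemma 3(ii) gives
$$d_{t+1}\le\theta_0d_t+C(r_t-r_{t+1}).$$
Summing yields $(1-\theta_0)\sum_{t\ge1}d_t\le d_1+Cr_1$. The second estimate of Lemma 3(ii) bounds the input terms.

(iii) The input solves $\mathbb P(x,\theta\sqrt{V(x)})$, with $u=0$ at $x=0$. It gives $V(x^+)=\theta^2V(x)$. $\Box$

## V. Transient economic performance

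The monotonic closed loop is now compared with all trajectories that obey the same bound on $V$.

**Theorem 2.** *Suppose A1–A3 hold, in the local or the convex case.*

*(i) For every schedule, every $T$, and every trajectory with $V(x(t))\le r_t^2$ for all $t$,*
$$-\sum_{t<T}l_e(x(t),u(t))\le\sum_{t<T}g(r_t)+Cr_0 .$$

*(ii) The closed loop of Algorithm 1 satisfies*
$$-\sum_{t<T}l_e(x(t),u(t))\ge\sum_{t<T}g(r_t)-Cr_0 .$$

*(iii) Let $V(x_0)=r_0^2\le\bar r^2$. For all $\theta\in[\theta_0,1)$ and all $m\in\{1,2,\dots,\infty\}$,*
$$\left|S_m(x_0,\theta)-\frac1{\ln(1/\theta)}\int_0^{r_0}\frac{g(r)}r\,dr\right|\le Cr_0 .\tag{4}$$
*In particular, $S_\infty-S_1\le Cr_0$, while $S_1\to\infty$ as $\theta\to1$ if $x_0\neq0$.*

**Proof of Theorem 2:** (i) Since $r_{t+1}\le r_t$, inequality (2) applies at time $t$ with $r=r_t$. The multiplier terms sum to
$$\lambda_{r_0}^Tx(0)-\lambda_{r_{T-1}}^Tx(T)+\sum_{t=1}^{T-1}(\lambda_{r_t}-\lambda_{r_{t-1}})^Tx(t).$$
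This is at most $Cr_0$, because $\|x(t)\|\le Cr_0$, the map $r\mapsto\lambda_r$ is Lipschitz, and the schedule is monotone.

(ii) The cost is Lipschitz on the relevant bounded set, so this follows from Theorem 1(ii).

(iii) Take $r_t=\theta^tr_0$. The savings converge absolutely by Lemma 2(ii). Parts (i) and (ii), with Theorem 1(iii), give
$$\sum_t g(r_t)-Cr_0\le S_1\le S_m\le S_\infty\le\sum_tg(r_t)+Cr_0 .$$
Since $g$ is increasing, the sum differs from $\int_0^\infty g(\theta^tr_0)\,dt$ by at most $g(r_0)\le Cr_0$. Substituting $r=\theta^tr_0$ gives (4). $\Box$

The theorem also applies to individual trajectories, including those that overshoot. Let $\tilde x$ be any nonzero trajectory that stays in $\{V\le\bar r^2\}$, for example a tail of the closed loop of [1]. Put
$$\rho_t=\sup_{s\ge t}\sqrt{V(\tilde x(s))},\qquad r_0=\rho_0,\qquad r_{t+1}=\max\{\theta_0r_t,\rho_{t+1}\}.$$
This is a schedule. Started at $\tilde x(0)$, Algorithm 1 makes $V$ non-increasing from $t=1$ on. It inherits every bound $V(\tilde x(t))\le\Gamma\theta^{2t}$ with $\theta\in[\theta_0,1]$. On every horizon, it costs at most $Cr_0$ more than $\tilde x$.

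## VI. When non-monotonic Lyapunov functions pay

Polyhedral and other non-Euclidean norms are also used as Lyapunov functions. Their squares are not smooth at the origin, so A1 fails. This section shows that the conclusion of Theorem 2 fails with it, and then examines A3.

Let $V=\nu^2$, where $\nu$ is a norm on $\mathbb R^n$. A *test problem* for $\nu$ consists of:

* an unconstrained linear system with $B$ of full column rank and $\min_u\nu(Ax+Bu)\le c\,\nu(x)$ for some $c<1$;
* a convex polynomial cost of degree at most two that satisfies A3.

### A. A planar construction

Let $Y\subseteq\mathbb R^n$ be a two-dimensional subspace with unit ball $K$. Let $(a,b)$ be coordinates on $Y$, relative to a basis $e_1,e_2$, such that
$$c:=\max_K|b|\,\big/\max_K|a|<1.\tag{5}$$
Let $y_*$ be the unit vector with $a=b>0$. Let $\phi$ be a linear form on $Y$ with $\phi\le\nu$ and $\phi(y_*)=1$. Extend $a,b,\phi$ to $\mathbb R^n$ without increasing their norms, and set
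$$x^+=b(x)e_1+ue_2,\qquad l_e(x,u)=-\phi(x)+(a(x)-b(x))^2.\tag{6}$$
Then $\min_u\nu(x^+)=|b(x)|/\max_K|a|\le c\,\nu(x)$, and the steady states are the multiples of $y_*$. So (6) is a test problem.

Take $x_0=r_0y_0$ with $y_0\in\partial K$ and $0<r_0\le1$. Write $r_t=\theta^tr_0$ and $x(t)=r_ty(t)$, with $y(t)=(a_t,b_t)\in Y$. The dynamics become $a_{t+1}=b_t/\theta$, with $b_{t+1}$ free. Condition (1) becomes
$$y(t)\in K,\qquad \nu(y(t+m))\le\nu(y(t)).\tag{7}$$
The saving is $r_0/(1-\theta)-E$, where
$$E=\sum_{t\ge0}\Big[r_t\big(1-\phi(y(t))\big)+r_t^2(a_t-b_t)^2\Big]\tag{8}$$
has nonnegative terms. Let $E_m=r_0/(1-\theta)-S_m$ be its infimum. Fix $\theta_0\in(c,1)$ and write $\theta^\infty=0$.

**Lemma 4.** *For all $\theta\in[\theta_0,1)$ and $m\le\infty$, we have $0\le E_m\le Cr_0/(1-\theta^m)$.*

**Proof of Lemma 4:** Each term of (8) is at most $Cr_t\,\nu(y(t)-y_*)$. We use two maneuvers within $K$.

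*Descent.* The input that minimizes $\nu(y^+)$ multiplies $\nu$ by at most $c/\theta_0$. Once $y$ is small enough, two zero inputs bring it to $0$ without leaving $K$. Thus every point of $K$ reaches $0$ in $T_0$ steps, with $T_0$ independent of $\theta$.

*Ascent.* The point $y_\theta=(1,\theta)/\nu(1,\theta)$ is a rest point of the scaled dynamics, and $\nu(y_\theta-y_*)\le C(1-\theta)$. With $w=(0,\theta)/\nu(1,\theta)$, the sequence $0,w,y_\theta$ is a path. Choose $\eta\in(0,1)$ with $\eta\nu(w)\le1$ for all $\theta$. For $\alpha\in[0,1]$, the path
$$\alpha y_\theta,\qquad\alpha y_\theta+(1-\alpha)\eta w,\qquad\alpha y_\theta+(1-\alpha)\eta y_\theta$$
stays in $K$ and multiplies $1-\alpha$ by $1-\eta$. Repeating it from $\alpha=0$ gives a path with $\sum_t\nu(y(t)-y_\theta)\le C$.

Let $2T_0\le m<\infty$, and divide time into blocks of $m$ steps. In the first block, descend for $T_0$ steps, ascend for $m-2T_0$ steps, and descend again. Later blocks are identical, except that they rest at $0$ during the first $T_0$ steps. Then $y(t+m)$ is either $0$ or $y(t)$, so (7) holds, and
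$$E\le Cr_0\sum_{k\ge0}\theta^{km}+C(1-\theta)\sum_tr_t\le \frac{Cr_0}{1-\theta^m}.$$
For $m=\infty$, descend once and ascend forever. For $m<2T_0$, always minimize $\nu(y^+)$. This gives $E\le Cr_0/(1-\theta)$, which suffices because $1-\theta^m\le2T_0(1-\theta)$. $\Box$

### B. A characterization of ellipsoids

The next lemma starts from a classical type of argument, which characterizes ellipses by their reflections [15].

**Lemma 5.** *Every non-Euclidean normed plane has a unit vector $y_*$ at which $\nu$ is differentiable, with derivative $\phi$, and with the properties below.*

*(i) The reflection that fixes $y_*$ and reverses $\ker\phi$ is not an isometry.*

*(ii) There are coordinates satisfying (5) in which $y_*=(1,1)$, the curve $\partial K$ contains no segment with $b$ constant, and $|b-1|\ge|a-1|$ on $\partial K$ near $y_*$.*

**Proof of Lemma 5:** (i) The linear isometries form a compact group, conjugate to a closed subgroup of $O(2)$. If that subgroup were infinite, it would contain all rotations and the norm would be Euclidean. So it is finite. The norm is differentiable at all but countably many unit vectors, and non-parallel ones give different reflections. One of these reflections is not an isometry.

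(ii) Let $\omega\ne0$ be a linear form with $\omega(y_*)=0$, and let $\psi(s)$ be the dual norm of $\phi+s\omega$. The adjoint of the reflection sends $\phi+s\omega$ to $\phi-s\omega$. By (i), $\psi$ is not even, so $\psi(-s_0)<\psi(s_0)$ for some $s_0\ne0$.

Choose $s_1$ near $-s_0$ with $|s_1|>|s_0|$ and $\psi(s_1)<\psi(s_0)$. The segments in $\partial K$ have countably many directions, so we may require that $\phi+s_1\omega$ is constant on none of them. Put
$$a=\phi+s_0\omega,\qquad b=\phi+s_1\omega .$$
Then (5) holds and $y_*=(1,1)$. As $y\to y_*$ on $\partial K$, differentiability gives $\phi(y)-1=o(|\omega(y)|)$. Hence $|b-1|/|a-1|\to|s_1/s_0|>1$. $\Box$

**Theorem 3.** *For a norm $\nu$ on $\mathbb R^n$, $n\ge2$, the two statements below are equivalent.*

*(i) $\nu$ is Euclidean.*

*(ii) In every test problem for $\nu$, and for all sufficiently small $x_0$, the gap $S_\infty-S_1$ stays bounded as $\theta\to1$.*

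*If $\nu$ is not Euclidean, there are in fact a single-input test problem and a unit vector $y_0$ such that, for every $r_0\in(0,1]$ and every finite $m$,*
$$\lim_{\theta\to1}\big[S_\infty(r_0y_0,\theta)-S_m(r_0y_0,\theta)\big]=\infty .$$

**Proof of Theorem 3:** Theorem 2 shows that (i) implies (ii). Suppose $\nu$ is not Euclidean. A norm satisfying the parallelogram law is Euclidean [16], so some plane $Y$ is non-Euclidean. Use (6) with the coordinates of Lemma 5.

Let $Z$ be the set of points from which $y_*$ can be reached by a finite path in $\partial K$ with $a_{t+1}=b_t$. Each line $b=\text{const}$ meets $\partial K$ at most twice, so every point has at most two predecessors. Hence $Z$ is countable. Choose $y_0\in\partial K\setminus Z$.

By Lemma 4, $E_\infty$ is bounded, so it suffices to prove that $E_m\to\infty$. Suppose instead that there are $\theta_j\to1$ and paths $y_j$ satisfying (7) with $E\le\Lambda<\infty$. Along a subsequence, $y_j(t)\to y(t)=(a_t,b_t)$ for each $t$, and the limit satisfies $a_{t+1}=b_t$.

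By (7), a drop in $\nu$ recurs every $m$ steps:
$$1-\phi(y_j(t+km))\ge1-\nu(y_j(t)),\qquad k\ge0.$$
Therefore
$$\Lambda\ge\frac{r_0\theta_j^t\,\big(1-\nu(y_j(t))\big)}{1-\theta_j^m},$$
which forces $y(t)\in\partial K$ for every $t$.

Fatou's lemma applied to (8) shows that $\phi(y(t))\to1$ and $a_t-b_t\to0$. Thus $y(t)\to y_*$. By Lemma 5(ii), for all large $t$,
$$|a_{t+1}-1|=|b_t-1|\ge|a_t-1|.$$
A nonnegative, eventually non-decreasing sequence with limit zero is eventually zero. So $y(t)=y_*$ for large $t$, contradicting $y_0\notin Z$. $\Box$

In these examples, Lemma 4 shows that the gap is bounded again if $m$ grows so that $\theta^m$ stays away from one. Such an $m$-step constraint, which resembles the tuning in [1], beats every monotonic controller of the same rate by an unbounded amount.

### C. Loss of a fixed fraction of the saving

For a Lyapunov function that is a sum over two zones, the exact order of the loss can be found.

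**Theorem 4.** *Let $\nu_z$ be a non-Euclidean norm on $\mathbb R^d$, and let $V(x_1,x_2)=\nu_z(x_1)^2+\nu_z(x_2)^2$. There are a test problem, a state with $V(x_0)=1$ and a constant $\kappa>0$ such that*
$$\frac{\kappa}{1-\theta^m}\le\frac1{1-\theta}-S_m(x_0,\theta)\le\frac{C}{1-\theta^m}$$
*for all $\theta$ close to one and all $m\le\infty$. Hence, for finite $m$, every limit point of $1-S_m/S_\infty$ as $\theta\to1$ lies in $[\kappa/m,\,C/m]$.*

**Proof of Theorem 4:** *Step 1: choice of the plane.* Let $W=\nu_z^2$. We claim that the identity
$$W(x+sy)+W(x-sy)=W(y+sx)+W(y-sx)\tag{9}$$
fails for some unit vectors $x,y$ and some real $s$.

Suppose it always holds. In a non-Euclidean plane of $\mathbb R^d$, let $x$ be the vector given by Lemma 5, and let $v\ne0$ be tangent to the unit circle at $x$. For fixed $\sigma$ and $\varepsilon\to0$, take
$$y=\frac{x+\varepsilon v}{\nu_z(x+\varepsilon v)}=x+\varepsilon v+o(\varepsilon),\qquad s=1-\sigma\varepsilon .$$
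The points $y+sx$ and $x+sy$ tend to $2x$ and differ by $\sigma\varepsilon^2v+o(\varepsilon^2)$. The subgradients of a convex function converge to its derivative at a point of differentiability. Within the plane, the derivative of $W$ at $2x$ annihilates $v$. So $W(y+sx)-W(x+sy)=o(\varepsilon^2)$.

Dividing (9) by $\varepsilon^2$ and passing to the limit now gives $W(\sigma x-v)=W(\sigma x+v)$ for all $\sigma$. This contradicts Lemma 5(i) and proves the claim.

Take $x,y$ for which (9) fails. In the basis $(x,x)/\sqrt2$, $(y,-y)/\sqrt2$ of a plane $Y$, the norm $\sqrt V$ is
$$\nu_0(\alpha,\beta)=\Big(\tfrac12W(\alpha x+\beta y)+\tfrac12W(\alpha x-\beta y)\Big)^{1/2}.$$
It is even in each variable, hence non-decreasing in $|\alpha|$ and $|\beta|$. It satisfies $\nu_0(1,0)=\nu_0(0,1)=1$, and it is not symmetric in $\alpha,\beta$. After exchanging the basis vectors if necessary, there are $p>q>0$ with $\nu_0(q,p)<1<\nu_0(p,q)$. Choose $c\in(0,1)$ and $\eta>0$ such that
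$$\nu_0(cp,q)>1,\qquad\nu_0(q+\eta,p)<1-\eta,\qquad q+\eta<p.\tag{10}$$
The coordinates $a=\alpha/c$, $b=\beta$ satisfy (5). Use (6) with initial coordinates $(a_0,b_0)=(0,1)$. Lemma 4 gives the upper bound.

*Step 2: the lower bound.* Let $\theta\ge q/(q+\eta)$ and consider a path satisfying (7). Let $T_1\le\infty$ be the first time at which $\nu(y(t))<1-\eta$. For $t<T_1$, (10) gives two implications.

* If $|a_t|\le q+\eta$, then $|b_t|>p$, and so $|a_{t+1}|>p$.
* If $|a_t|>p$, then $|b_t|<q$, and so $|a_{t+1}|\le q+\eta$.

Since $a_0=0$, the path alternates between these cases. Thus $|a_t-b_t|\ge p-q-\eta$ for $t<T_1$. At the times $T_1+km$, (7) gives $1-\phi(y(t))>\eta$.

Put $\kappa_0=\min\{\eta,(p-q-\eta)^2\}$. Each window $\{km,\dots,km+m-1\}$ contains a time $t$ whose term in (8) is at least $\kappa_0\theta^{2t}$. We can take $t=0$ for $k=0$, and $t\le2km$ for $k\ge1$. Hence
$$E\ge\frac{\kappa_0}{1-\theta^{4m}}\ge\frac{\kappa_0}{4(1-\theta^m)} .$$
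For $m=\infty$, the term $t=0$ suffices. $\Box$

### D. Critical set-points

Without A3, monotonicity can destroy the whole saving even for quadratic $V$, and a larger $m$ can be worse.

**Theorem 5.** *Fix integers $k\ge3$ and $\bar m\ge1$, and let $R$ be the rotation by $\pi/k$. Consider*
$$x^+=u\in\mathbb R^2,\qquad V=x_1^2+2x_2^2,\qquad l_e=M\|u-Rx\|^2-\|x\|^2,\qquad x_0=(0,1).$$
*For $M$ sufficiently large:*

*(i) if $k$ divides $m$, then $S_m\to\infty$ as $\theta\to1$;*

*(ii) if $m\le\bar m$ and $k$ does not divide $m$, then $S_m\le0$ for every $\theta$.*

**Proof of Theorem 5:** (i) Since $R^k=-I$, the trajectory $\theta^tR^tx_0$ is $m$-admissible. Its saving is $(1-M(1-\theta)^2)/(1-\theta^2)$.

(ii) For $x\ne0$,
$$V(R^{t+m}x)-V(R^tx)=\operatorname{Re}\big(\beta e^{2\pi it/k}\big)$$
with some $\beta\neq0$. These numbers sum to zero over $0\le t<k$. They do not all vanish, because $k\ge3$, so one is positive.

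Consider the closed cone of sequences $x(0),\dots,x(k+m-1)$ with $V(x(t+m))\le V(x(t))$ for $0\le t<k$. It contains no nonzero orbit of $R$. By compactness and homogeneity, there is $M_m$ such that on this cone
$$\|x(0)\|^2\le M_m\sum_{t=0}^{k+m-2}\|x(t+1)-Rx(t)\|^2 .$$
Summing over all shifts of an $m$-admissible trajectory shows that its saving is nonpositive if $M\ge(k+m)M_m$. Only finitely many $m$ are involved. $\Box$

## VII. The application to HVAC systems

### A. Thermal model

With the supply temperature of $15^\circ$C tabulated in [1], the two-zone model is
$$x_i^+=0.994x_i+0.0047x_j+0.0663(15-x_i)u_i+0.3038,\qquad j\ne i,$$
with $u_i\ge0$ and $u_1+u_2\le3.2$. (The discretized formula in [1] prints 16, but its steady-state input corresponds to 15.) For $15<x_i<32$, the power consumption is
$$\bar\kappa(u_1+u_2)^3+1.012\sum_i u_i\Big[\frac{x_i-15}4+\frac{32-x_i}{0.9}\Big],\qquad\bar\kappa\ge0 .$$

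The set-point $(24,25)$ has an interior steady-state input, approximately $(0.465,0.402)$. The model is affine in $u$, and $B=-0.0663\operatorname{diag}(9,10)$ is invertible. Thus A1 and A2 hold for every positive definite quadratic $V$ and every $c\in(0,1)$.

Along the steady states $x=(24+s,25+s)$, the inputs are
$$u_1=\frac{0.2773-0.0013s}{0.0663(9+s)},\qquad u_2=\frac{0.2666-0.0013s}{0.0663(10+s)} .$$
At $s=0$, both inputs and both brackets in the cost are positive and have negative derivatives. Hence A3 holds.

### B. Energy saving

Suppose $V$ must shrink by a factor $\tau\in(0,1)$ every $m$ steps, so that $\theta^{2m}=\tau$. Take $\theta_0=\sqrt\tau$. Near the set-point, (4) becomes
$$S_m=\frac{2m}{\ln(1/\tau)}\int_0^{r_0}\frac{g(r)}r\,dr+O(r_0),$$
uniformly in $m$. The attainable saving grows linearly in $m$, and Algorithm 1 obtains it, up to $O(r_0)$, with a strictly decreasing $V$.

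Relative to tracking MPC, the savings reported in [1] are 3.4, 24.6 and 49.5 kWh for $m=1,4,8$, which is close to linear growth. That experiment starts far from the set-point, so the local theorem does not cover it.

## VIII. Conclusion

At a fixed convergence rate, and under A1–A3, non-monotonicity is worth only a bounded amount near the set-point. The unbounded part of the saving comes from slower convergence, and a monotonic scheme with horizon one collects it. Among squared norms, this conclusion holds for all test problems exactly when the level sets are ellipsoids. For other norms, and at critical set-points, there are systems on which an $m$-step constraint is better by an unbounded amount. Nonlinear systems far from the set-point, and set-points on the boundary of the constraints, are not covered.
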